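\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\ls}{\mathcal{L}_{\Sigma}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pff}{P_{ff}}
\newcommand{\sets}[1]{\{\{#1\}\}}

\title{Lax semantics for coinductive trees: a short proof by truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Komendantskaya and Power model a logic program, possibly with existential variables, by a coalgebra for an endofunctor $\Pff$ on a category of poset-valued functors and lax transformations. Their main theorem says that $\Pff$ has a cofree comonad and that the induced semantics sends each atom to its coinductive tree. We give a short, elementary proof. The cofree coalgebra consists of finitely branching and-or trees, compared through their finite truncations, and the universal map is unfolding. Laxness is inherited from the truncations, and neither accessibility nor local presentability is needed. As in the original, trees are taken up to the identifications made by $\Pff$: the renaming of new variables and the factoring of finite subsets of a poset. The proof also works over preorders, where that factoring does not occur.

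\keywordname{ Logic programming, coalgebra, coinductive tree, cofree comonad, Lawvere theories, lax transformations.}
\end{abstract}

\section{Introduction}

Two small programs show what a semantics of term-matching must cope with.

\begin{example}\label{ex:nat}
The program Nat has the clauses\\
$1.\ \mathtt{nat(0)} \gets$\\
$2.\ \mathtt{nat(s(x))} \gets \mathtt{nat(x)}$
\end{example}

\begin{example}\label{ex:gc}
The graph connectivity program GC, the running example of~\cite{KP16}, has the clauses\\
$1.\ \mathtt{connected(x,x)} \gets$\\
$2.\ \mathtt{connected(x,y)} \gets \mathtt{edge(x,z)}, \mathtt{connected(z,y)}$
\end{example}

No clause of Nat matches $\mathtt{nat(x)}$, yet one matches its instance $\mathtt{nat(0)}$. So substitution can enlarge a derivation tree, and the semantics is only lax natural. In GC, each use of the second clause introduces a new, \emph{existential}, variable. So a single tree may contain infinitely many variables.

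Komendantskaya, McCusker and Power~\cite{KMP} described the derivation trees of variable-free programs by means of a cofree comonad. Komendantskaya and Power added laxness in~\cite{KP11}. In~\cite{KP16}, later extended to~\cite{KP18}, they accounted for existential variables by an endofunctor $\Pff$ on a category $Lax_{Inj}(\ls^{op},Poset)$. Their main result, \cite[Theorem~3]{KP16}, asserts that $\Pff$ has a cofree comonad, and that the coalgebra for it determined by a program sends atoms to their coinductive trees.

The proof outlined there takes the limit of a chain of approximations and passes to $[Inj,Poset]$, appealing to local finite presentability of that category and to accessibility of $\Pff$. Functoriality with respect to all maps and the universal property are left to the reader. The limit also needs correction, as it is in general larger than the cofree coalgebra (Example~\ref{ex:limit}). The established remedy is to continue the chain transfinitely, as in Worrell's theorem~\cite{W}, its generalisation by Ad\'amek, Milius and Moss~\cite{AMM}, and Bonchi and Zanasi's saturated semantics~\cite{BZ}. Applied in a functor category, that gives a universal property for natural transformations, which must still be extended to lax ones.

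We start from the trees instead. Substitution acts on a tree label by label, and every element of a coalgebra unfolds to a tree. We order trees by comparing their finite truncations. Unfolding to a finite depth is a composite of lax transformations, so unfolding itself is lax with no further calculation. For a program, the unfolding of an atom is its coinductive tree by definition, so one argument proves both halves of the theorem. The only substantial fact needed about $\Pff$ is that an inequality between two of its elements depends on finitely many comparisons.

The method has a history in $Set$. Barr~\cite{Barr93} described the terminal coalgebra of the finite powerset functor by trees modulo agreement of their truncations, and Ad\'amek and Milius~\cite{AM} did the same for finitary functors. Lemma~\ref{lem:finite} adapts the finiteness argument of Worrell~\cite{W}. The approximations themselves are the standard ones, also used in~\cite{KP16}. We add two observations: ordering trees by truncations takes care of laxness, and non-injective substitutions bound the number of variables needed for a comparison in $\Pff$.

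Section~\ref{sec:back} fixes the setting, Section~\ref{sec:pff} establishes what we need about $\Pff$, and Section~\ref{sec:main} proves the theorem. No result of~\cite{KP16} is assumed. Section~\ref{sec:compl}, on which the proof does not depend, discusses the factoring and the limit.

\section{Background: lax transformations and coinductive trees}\label{sec:back}

Fix a signature $\Sigma$, with Lawvere theory $\ls$. We work throughout in $\ls^{op}$. Its objects are natural numbers, and a map $\sigma:n\to m$ is a substitution of terms in $x_1,\ldots,x_m$ for $x_1,\ldots,x_n$. In particular, every function $n\to m$ is such a map, and the injective functions form a subcategory $Inj$. Addition is the coproduct. We let a number stand for its identity map, so $\sigma+k:n+k\to m+k$ extends $\sigma$ by $x_{n+j}\mapsto x_{m+j}$. For a functor $X:\ls^{op}\to Poset$, we write $\sigma\cdot x$ for $X(\sigma)(x)$.

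\begin{definition}
The category $\K=Lax_{Inj}(\ls^{op},Poset)$ has as objects the functors $\ls^{op}\to Poset$. A \emph{map} $\alpha:X\to Y$ is a family of monotone functions $X(n)\to Y(n)$ such that
\[
\sigma\cdot\alpha(x)\leq\alpha(\sigma\cdot x)
\]
for all $\sigma$ and $x$, with equality when $\sigma$ lies in $Inj$. It is \emph{strict} if equality holds for all $\sigma$.
\end{definition}

Binary products in $\K$ are pointwise, and $\pi$ denotes a first projection. We say that maps $e_d:Y\to Z_d$, for $d\geq 0$, \emph{jointly reflect order} if, for $y,y'\in Y(n)$, one has $y\leq y'$ whenever $e_d(y)\leq e_d(y')$ for all $d$.

\begin{lemma}\label{lem:reflect}
Let strict maps $e_d:Y\to Z_d$ jointly reflect order. Then they are jointly injective, and a family of functions $g:X(n)\to Y(n)$ is a map of $\K$ provided that every $e_d\circ g$ is.
\end{lemma}

\begin{proof}
Joint injectivity follows from antisymmetry. If $x\leq x'$, then $e_dg(x)\leq e_dg(x')$ for all $d$, so $g$ is monotone. Likewise
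\[
e_d(\sigma\cdot g(x))=\sigma\cdot e_dg(x)\leq e_dg(\sigma\cdot x)
\]
for all $d$, with equality if $\sigma$ lies in $Inj$, and we may cancel the $e_d$. \qed
\end{proof}

To record where new variables enter a tree, we number them by level, as is usual in presheaf models of binding~\cite{FPT}.

\begin{definition}\label{def:tree}
Let $H$ be an object of $\K$. An \emph{$H$-tree over $n$} is an ordered, finitely branching, possibly infinite tree whose levels consist alternately of and-nodes and or-nodes, the root being an and-node. Each and-node carries a natural number, the number of variables it \emph{declares}, and a label in $H(n+q)$, where $q$ is the total declared by its proper ancestors.
\end{definition}

The $H$-trees over $n$ form a set. We write such a tree as $t=(a,k,(t_{rs}))$. Here the root has label $a\in H(n)$ and declares $k$ variables, and $t_{rs}$, a tree over $n+k$, is the $s$-th subtree of its $r$-th or-node. A substitution $\sigma:n\to m$ acts on trees by applying $\sigma+q$ to each label, with $q$ as in Definition~\ref{def:tree}. This action preserves identities and composites, and
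\begin{equation}\label{eq:subst}
\sigma\cdot t=(\sigma\cdot a,\;k,\;((\sigma+k)\cdot t_{rs})).
\end{equation}

A \emph{logic program} $P$ is a finite list of Horn clauses over $\Sigma$ and a set of predicate symbols. Let $At(n)$ be the discrete poset of atoms with variables among $x_1,\ldots,x_n$. Substitution makes $At$ an object of $\K$.

\begin{definition}\label{def:coind}
Given $P$ and $A\in At(n)$, let $B_r\gets B_{r1},\ldots,B_{rm_r}$ be the clauses of $P$, renamed apart, of whose heads $A$ is an instance. Let $\theta_r$ be the unique substitution on the variables of $B_r$ with $\theta_rB_r=A$. Extend the $\theta_r$ by sending the remaining variables of these clauses, $k$ in all, bijectively to $x_{n+1},\ldots,x_{n+k}$, and put $A_{rs}=\theta_rB_{rs}\in At(n+k)$. The \emph{coinductive tree} for $A$ is the $At$-tree over $n$ built level by level from the rule
\[
T(A)=(A,k,(T(A_{rs}))).
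\]
\end{definition}

This is the coinductive tree of~\cite{KP16}, with the choice of fresh variables made explicit. To make their names distinct across branches too, tag each new variable with the node that declares it.

We use one formal fact about comonads; see~\cite{Barr70} and~\cite[\S22]{Kelly} for its dual. Let $F$ be an endofunctor on a category with binary products, and suppose that for each object $H$ the functor $H\times F(-)$ has a terminal coalgebra $CH$. Then $C$ is the cofree comonad on $F$, and the category of $F$-coalgebras is isomorphic to that of coalgebras for the comonad $C$. The isomorphism takes $p:H\to FH$ to the unique homomorphism $\overline{p}:H\to CH$ from the coalgebra $\langle id,p\rangle:H\to H\times FH$. No completeness is required: the hypothesis says that the forgetful functor from $F$-coalgebras has a right adjoint, and Beck's theorem applies.

\section{Modelling existential variables}\label{sec:pff}

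For a poset $Q$, preorder its finite subsets by putting $U\leq U'$ if each element of $U$ lies below an element of $U'$. The poset $P_fQ$ is obtained by identifying $U$ and $U'$ when $U\leq U'\leq U$. So an element of $P_fP_fQ$ is represented by a finite set $S$ of finite subsets of $Q$, and
\begin{equation}\label{eq:order}
S\leq S'\iff\forall U\in S\ \exists U'\in S'\ \forall y\in U\ \exists y'\in U'.\ y\leq y'.
\end{equation}
We call the elements of $\bigcup S$ the \emph{entries} of $S$. Monotone functions act entry by entry. We write $\sets{y_{rs}}$ for the set whose members are the sets $\{y_{r1},\ldots,y_{rm_r}\}$.

\begin{definition}[\cite{KP16}]
For an object $X$ of $\K$, let
\[
\Pff X(n)=\mathop{\mathrm{colim}}_{k\in Inj}\,P_fP_fX(n+k),
\]
where an injection $i$ acts as $n+i$. Write $[k,S]$ for the element represented by $S\in P_fP_fX(n+k)$. For a substitution $\sigma:n\to m$ and a map $\alpha:X\to Y$, put
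\[
\sigma\cdot[k,S]=[k,(\sigma+k)\cdot S],\qquad \Pff\alpha\,[k,S]=[k,\alpha S].
\]
\end{definition}

In~\cite{KP16} the colimit is indexed by $n/Inj$. That category is equivalent to $Inj$, with $k$ corresponding to the inclusion $n\to n+k$.

\begin{proposition}\label{prop:functor}
$\Pff$ is an endofunctor on $\K$, and it preserves strict maps.
\end{proposition}

\begin{proof}
The monotone functions $S\mapsto(\sigma+k)\cdot S$ and $S\mapsto\alpha S$ commute with the action of every injection $i:k\to l$. The first does so because $(m+i)(\sigma+k)=(\sigma+l)(n+i)$, and the second because $n+i$ lies in $Inj$. Hence they induce monotone functions between the colimits. Identities and composites are preserved already on representatives. Finally, $(\sigma+k)\cdot\alpha S\leq\alpha((\sigma+k)\cdot S)$ holds entry by entry, with equality if $\sigma$ lies in $Inj$ or $\alpha$ is strict. \qed
\end{proof}

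In the notation of Definition~\ref{def:coind}, a program is modelled by the coalgebra
\begin{equation}\label{eq:p}
p:At\to\Pff At,\qquad p(A)=[k,\sets{A_{rs}}].
\end{equation}
The numbering of the $k$ new variables does not affect $p(A)$. A clause that matches $A$ also matches $\sigma\cdot A$, by the composite substitution. Numbering the new variables of those clauses first, we see that $\sigma\cdot p(A)\leq p(\sigma\cdot A)$. If $\sigma$ is an injective renaming, no further clause matches, and equality holds. So $p$ is a map of $\K$.

We now show that a comparison in $\Pff X(n)$ is a finite matter.

\begin{lemma}\label{lem:order}
In $\Pff X(n)$, one has $[k,S]\leq[k',S']$ if and only if
\[
(n+i)\cdot S\leq(n+i')\cdot S'
\]
for some injections $i:k\to l$ and $i':k'\to l$, where $l=k+k'+1$.
\end{lemma}

\begin{proof}
First allow any $l$. The resulting relation on pairs $(k,S)$ is transitive, because two injections with a common domain can be completed to a commutative square of injections. It contains the order of each $P_fP_fX(n+k)$ and relates $(k,S)$ and $(l,(n+i)\cdot S)$ in both directions. It is contained in every preorder with those two properties, so it gives the order of the colimit.

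Now, given $i$ and $i'$ into any $l$, choose a function $f:l\to k+k'+1$ that is injective on the union of their images. Applying $n+f$ to the inequality replaces $i$ and $i'$ by the injections $fi$ and $fi'$. \qed
\end{proof}

The function $f$ need not be injective, so here it helps to have stayed in $\K$ rather than passing to $[Inj,Poset]$.

\begin{lemma}\label{lem:finite}
Let strict maps $e_d:Y\to Z_d$ jointly reflect order, and let each $e_d$ factor through $e_{d+1}$ in $\K$. Then the maps $\Pff e_d$ jointly reflect order.
\end{lemma}

\begin{proof}
Suppose $[k,e_dS]\leq[k',e_dS']$ for all $d$, and put $l=k+k'+1$. Let $E\subseteq Y(n+l)$ be the finite set of all entries of $(n+i)\cdot S$ and $(n+i')\cdot S'$, as $i:k\to l$ and $i':k'\to l$ range over injections. If $y\not\leq y'$, then $e_d(y)\not\leq e_d(y')$ for some $d$, and so for all larger $d$. Hence a single $e_d$ reflects order on $E$. For that $d$, Lemma~\ref{lem:order} gives $i$ and $i'$ with
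\[
e_d((n+i)\cdot S)\leq e_d((n+i')\cdot S').
\]
By~\eqref{eq:order} we may cancel $e_d$, and so $[k,S]\leq[k',S']$. \qed
\end{proof}

\section{Modelling coinductive trees by unfolding}\label{sec:main}

Fix an object $H$ of $\K$, and put $G=H\times\Pff(-)$. The \emph{truncations} $\tau_d(t)\in (G^dH)(n)$ of an $H$-tree $t=(a,k,(t_{rs}))$ over $n$ are defined by
\[
\tau_0(t)=a,\qquad\tau_{d+1}(t)=(a,[k,\sets{\tau_d(t_{rs})}]).
\]
Define $v_d:G^{d+1}H\to G^dH$ by $v_0=\pi$ and $v_{d+1}=Gv_d$. Induction on $d$, using~\eqref{eq:subst} for the first equation, gives
\begin{equation}\label{eq:tau}
\tau_d(\sigma\cdot t)=\sigma\cdot\tau_d(t),\qquad \tau_d(t)=v_d(\tau_{d+1}(t)).
\end{equation}

\begin{definition}\label{def:C}
Put $t\leq t'$ if $\tau_d(t)\leq\tau_d(t')$ for all $d$. Let $CH(n)$ be the poset of $H$-trees over $n$ in which $t$ and $t'$ are identified when $t\leq t'\leq t$.
\end{definition}

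By~\eqref{eq:tau}, substitution preserves this order, so $CH$ is an object of $\K$. The $\tau_d:CH\to G^dH$ are strict maps, and they jointly reflect order by definition. We use the same notation for a tree and its class.

\begin{theorem}\label{thm:main}
The endofunctor $\Pff$ on $Lax_{Inj}(\ls^{op},Poset)$ has a cofree comonad $C(\Pff)$, whose value at $H$ is $CH$. If $p:At\to\Pff At$ models a logic program, the corresponding coalgebra $\overline{p}:At\to C(\Pff)(At)$ sends each $A\in At(n)$ to the class of its coinductive tree $T(A)$.
\end{theorem}

\begin{proof}
We make $CH$ into a terminal $G$-coalgebra.

\emph{Structure.} For a tree $t=(a,k,(t_{rs}))$ over $n$, put
\[
\gamma(t)=(a,[k,\sets{t_{rs}}])\in G(CH)(n).
\]
Then
\begin{equation}\label{eq:gamma}
\pi\circ\gamma=\tau_0,\qquad G\tau_d\circ\gamma=\tau_{d+1}.
\end{equation}
The maps $G\tau_d$ are strict by Proposition~\ref{prop:functor}, and they jointly reflect order by~\eqref{eq:tau} and Lemma~\ref{lem:finite}. So, by~\eqref{eq:gamma} and Lemma~\ref{lem:reflect}, $\gamma(t)$ depends only on the class of $t$, and $\gamma:CH\to G(CH)$ is a map of $\K$.

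\emph{Existence.} Let $c:X\to GX$ be any coalgebra in $\K$. Define $h_d:X\to G^dH$ by
\[
h_0=\pi\circ c,\qquad h_{d+1}=Gh_d\circ c.
\]
Being composites, these are maps of $\K$. For each $n$ and $x\in X(n)$, choose a representation $c(x)=(a,[k,\sets{x_{rs}}])$, and unfold $x$ level by level to the tree
\[
u(x)=(a,k,(u(x_{rs}))).
\]
Then $\tau_d\circ u=h_d$ for all $d$. Indeed $\tau_0(u(x))=a=h_0(x)$, and inductively
\[
\tau_{d+1}(u(x))=(a,[k,\sets{h_d(x_{rs})}])=Gh_d(c(x))=h_{d+1}(x).
\]
By Lemma~\ref{lem:reflect}, $u:X\to CH$ is a map of $\K$. It is a homomorphism, since $\gamma(u(x))$ and $Gu(c(x))$ are both $(a,[k,\sets{u(x_{rs})}])$.

\emph{Uniqueness.} Suppose that a map $g:X\to CH$ satisfies $\gamma\circ g=Gg\circ c$. By~\eqref{eq:gamma},
\[
\tau_0\circ g=\pi\circ c,\qquad\tau_{d+1}\circ g=G(\tau_d\circ g)\circ c.
\]
So $\tau_d\circ g=h_d=\tau_d\circ u$ for all $d$, and $g=u$.

As $H$ was arbitrary, the fact recalled at the end of Section~\ref{sec:back} yields the cofree comonad. It also identifies $\overline{p}$ with $u$ for $H=At$ and $c=\langle id,p\rangle$. Choose the representations given by~\eqref{eq:p}. The rule defining $u$ is then the rule defining $T$, so $\overline{p}(A)=T(A)$. \qed
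\end{proof}

\begin{example}
For GC, the atom $A=\mathtt{connected}(x_1,x_2)\in At(2)$ has
\[
p(A)=[1,\sets{\mathtt{edge}(x_1,x_3),\mathtt{connected}(x_3,x_2)}].
\]
So the root of $\overline{p}(A)$ declares $x_3$ and has one or-node. The $\mathtt{edge}$ atom below it is a leaf. The atom $\mathtt{connected}(x_3,x_2)\in At(3)$ declares $x_4$ and unfolds to $\mathtt{edge}(x_3,x_4)$ and $\mathtt{connected}(x_4,x_2)$, and so on. The tree has infinitely many variables, but each truncation has only finitely many.
\end{example}

\begin{example}
For Nat, let $\sigma:1\to 0$ substitute $\mathtt{0}$ for $x_1$. The trees $\sigma\cdot\overline{p}(\mathtt{nat}(x_1))$ and $\overline{p}(\mathtt{nat(0)})$ are sent by $\tau_1$ to
\[
(\mathtt{nat(0)},[0,\emptyset])<(\mathtt{nat(0)},[0,\{\emptyset\}]).
\]
So $\overline{p}$ need not be strict.
\end{example}

\section{Complementing the theorem: factoring and limits}\label{sec:compl}

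Definition~\ref{def:C} identifies a tree with its sequence of truncations, just as the proof in~\cite{KP16} does. Truncations forget the names of declared variables and the order and repetition of siblings. They also inherit the factoring in the definition of $P_f$ on posets, which~\cite{KP16} notes and sets aside. Over $Poset$ this loss is unavoidable, as it already occurs in $p$.

\begin{example}
By~\eqref{eq:order}, $\{\{\mathtt{b}\},\{\mathtt{b},\mathtt{c}\}\}$ and $\{\{\mathtt{b},\mathtt{c}\}\}$ lie below each other. So adding the clause $\mathtt{a}\gets\mathtt{b}$ to the program $\mathtt{a}\gets\mathtt{b},\mathtt{c}$ adds an or-node to the tree for $\mathtt{a}$ but leaves $p$ unchanged.
\end{example}

To keep such sets apart, one can work with preorders and omit the factoring. Our proof covers that reading of the theorem too.

\begin{proposition}
Replace $Poset$ by the category of preorders, let $P_fQ$ be the preorder of all finite subsets of $Q$, and in Definition~\ref{def:C} identify two trees only when all their truncations are equal. Then Theorem~\ref{thm:main} still holds.
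\end{proposition}

\begin{proof}
Antisymmetry was used only to obtain joint injectivity in Lemma~\ref{lem:reflect}. So it suffices to establish joint injectivity directly for the $\tau_d$ and for the $G\tau_d$. For the $\tau_d$ it holds by definition. A colimit of preorders is carried by the colimit of the underlying sets, so Lemma~\ref{lem:order} and its proof hold both as written and with $=$ in place of $\leq$. The proof of Lemma~\ref{lem:finite} then also applies with $=$ in place of $\leq$: a single $\tau_d$ is injective on the finite set $E$, and so may be cancelled from an equation between sets of subsets of $E$. Hence the $G\tau_d$ are jointly injective. \qed
\end{proof}

We return to posets. By~\eqref{eq:tau}, the truncations embed $CH$ in the limit of the chain $H\leftarrow GH\leftarrow G^2H\leftarrow\cdots$. The proof in~\cite{KP16}, though not the statement of the theorem, describes the cofree coalgebra as that whole limit. The corresponding description is known to fail for the finite powerset functor on $Set$~\cite{W,AMM}, and it fails here for the same reason.

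\begin{example}\label{ex:limit}
Take just two predicate symbols $\mathtt{a}$ and $\mathtt{b}$, both nullary, and let $H=At$. Each functor $G^dH$ is constant, so we may omit $n$ and $k$. Let $t_j$ be the unbranched tree whose and-nodes are $j$ copies of $\mathtt{a}$ followed by a leaf $\mathtt{b}$. By induction on $d$, the set $U_d=\{\tau_d(t_j)\mid j\geq0\}$ is an antichain with $d+2$ elements. By~\eqref{eq:tau}, the sequence $z_0=\mathtt{a}$, $z_{d+1}=(\mathtt{a},\{U_d\})$ lies in the limit.

Suppose it were the sequence of truncations of a tree $w$, with subtrees $w_{rs}$. By~\eqref{eq:order}, each element of $U_d$ would lie below some $\tau_d(w_{rs})$, which would in turn lie below an element of $U_d$. As $U_d$ is an antichain, the three would be equal. So there would be at least $d+2$ subtrees $w_{rs}$ for every $d$, contradicting finite branching.
\end{example}

\section{Conclusions}

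The cofree comonad on $\Pff$ is carried by finitely branching and-or trees, ordered by their truncations. One finiteness lemma makes the decomposition of a tree at its root into a coalgebra structure. The monotonicity, laxness and uniqueness of unfolding all follow from the equation $\tau_d\circ u=h_d$. For a logic program, with or without existential variables, unfolding is the construction of the coinductive tree, and that gives Komendantskaya and Power's theorem.

\end{document}
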